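# Separate Binary Reputations in Crowdsourcing Applications: A Sharp Limit on Efficiency

Claude

*Autonomous unpublished manuscript*

*Abstract*—Zhang and van der Schaar deter free-riding on a flat-rate crowdsourcing website by isolating workers after noisy complaints. They suggest that a website with several sections can keep a separate reputation in each. We determine how efficient this arrangement can be when each reputation has two levels. In our model the $m$ sections have the same price, cost and report noise, each isolates and reinstates workers at its own constant rates, and a worker chooses where to work and how hard. Protocols that deter all shirking lose at least a fixed fraction $\rho$ of the stationary welfare. Assuming $\rho<1$, we prove that the least loss over all protocols in this class and all discount factors is
$$\exp\Big(-(1+o(1))\sqrt{m\ln(1/\rho)/e}\Big).$$
The lower bound holds for every discount factor. An explicit protocol attains it when workers are sufficiently patient, with no exchange of information between sections. If all sections must use the same rule, the least loss is $\Theta(m^{-1/2})$.

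## I. Introduction

On a website that pays in advance, the threat of losing future work is the main reason for a worker to exert effort. Zhang and van der Schaar [1] modeled this threat by a social norm that isolates a worker whose reputation falls too low. They optimized over *sustainable* norms, under which an active worker never shirks. Related designs appear in [2][3][4]. Because reports are noisy, sustainable norms punish honest workers at a rate that no amount of patience removes. This type of inefficiency is familiar from [5][6].

The analysis in [1] concerns one type of task. For a website with several sections, Remark (3) of its Section II.C proposes an independent reputation scheme in each section. However, a worker performs only one task per period, so a worker isolated in one section can move to another. His ability to switch couples the schemes, and it appears to make every punishment weaker. We show that switching can instead remove almost all of the inefficiency, and we find the limit of this improvement for two-level reputations.

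It is known that richer mechanisms can approach efficiency. Folk theorems do so with unrestricted dependence on history [7], and their convergence rates in the discount factor are studied in [8][9]. Rewarding an agent by tolerating some misbehavior is also an established idea [10]. The closest design result is by Xiao and van der Schaar [11], who approach efficiency in a service exchange with binary ratings. Their platform makes central recommendations that depend on the history of the rating distribution. Matsushima [12] obtains efficiency from contact in many markets, with simultaneous play and punishments linked across markets. Our sections have no common memory and no linked punishments. To our knowledge, no efficiency rate in the number of sections was known for this setting.

Two ideas from other fields are important here. First, a worker who never shirks acts as the server of a finite-source queue. In continuous time, such a server is kept busiest by giving priority to the source that returns fastest [13][14]. We prove the discrete-time version that we need. Second, the nested time scales of our protocol are inspired by the "nested hysteresis" of Owen and Horowitz [15], in which binary sites produce a sensitivity exponential in their number. There, both binding and unbinding depend on the other sites. Here, reinstatement is autonomous and all interaction passes through a self-interested worker.

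Our contributions, all for two-level reputations with constant rates and $\rho<1$, are as follows.

(1) We construct a protocol with loss $O\big(\sqrt m\,e^{-\sqrt{m\ln(1/\rho)/e}}\big)$ under every best response of a sufficiently patient worker.

(2) We prove that the exponent, including its constant, cannot be improved by any choice of rates at any discount factor.

(3) We show that identical sections have least loss $\Theta(m^{-1/2})$. Even this beats every sustainable protocol when $m$ is large. Thus the restriction to sustainable protocols, justified by Theorem 1 of [1], does not extend to several sections.

Section II gives the model. Section III presents the matching bounds, and Section IV treats identical sections. Section V gives an example and Section VI concludes. Proofs are in the appendices.

## II. System Model

### A. Setup

The website has sections $[m]=\{1,\dots,m\}$, each with a surplus of tasks. Workers are long-lived and qualified for all sections, so it suffices to study one worker. In each period he performs one task in a section of his choice, or he rests. This choice of section is our addition to the model of [1].

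### B. Stage game

As in [1], the worker receives the price $p$ in advance. We give him the whole price, which is the welfare-optimal sharing ratio in [1]. High effort $H$ costs $c\in(0,p)$ and creates a benefit $V>c$. Low effort $L$ costs nothing and creates nothing. Resting yields zero utility. The requester's report is bad with probability $\alpha\in(0,1/2)$ after $H$, and with probability $1-\alpha$ after $L$. Put
$$b=\frac{c}{p-c},\qquad \xi=\frac{1-2\alpha}{\alpha},\qquad \rho=\frac b\xi,\qquad \Lambda=\ln\frac1\rho .$$
We assume $\rho<1$ throughout. Implied constants may depend on $\alpha$ and $c/p$. They never depend on $m$, the discount factor or the protocol.

### C. Social norms

Each section is either *open* or *closed* to the worker, and he knows which. A *protocol* specifies for each section $i$ a reinstatement probability $\mu_i\in[0,1]$ and isolation probabilities $0\le q_i^+\le q_i^-\le1$, with $q_i^->0$. Period $t\ge1$ begins with a set $Y_{t-1}$ of open sections and has three steps.

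1. Each closed section $i$ reopens independently with probability $\mu_i$. The open set becomes $S_t$.
2. The worker rests, or chooses a section $i\in S_t$ and an effort.
3. The chosen section closes with probability $q_i^-$ after a bad report and $q_i^+$ after a good one. The open set becomes $Y_t$.

Thus an isolation has geometric length, possibly zero, and an unused open section stays open. Under $H$, section $i$ closes with probability $\ell_i=\alpha q_i^-+(1-\alpha)q_i^+>0$. Under $L$, it closes with probability $(1+\xi_i)\ell_i$, where $0\le\xi_i\le\xi$. We number the sections so that $\mu_1\ge\dots\ge\mu_m$.

### D. Utilities

The worker has discount factor $\delta\in(0,1)$. His utility in period $t$ is $(p-c)(1-g_t)$, where the *shortfall* $g_t$ equals $1$ for resting, $0$ for $H$, and $-b$ for $L$. He therefore minimizes $\langle g\rangle$, where
$$\langle f\rangle=(1-\delta)\sum_{t\ge1}\delta^{t-1}\,\mathbb E f_t .$$
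Inside these brackets an event stands for its indicator, $Y$ stands for $Y_{t-1}$, and $\langle f;A\rangle$ means $\langle f\mathbf 1_A\rangle$. For example, $\langle L\rangle$ is the discounted frequency of shirking.

## III. Optimal Design of Protocols with Separate Reputations

### A. Defining steady states

**Definition 1 (Steady State).** A steady state consists of a stationary, possibly randomized strategy that is optimal for the worker from every state, together with a stationary distribution of the resulting chain $(Y_t)$.

Let $r$ and $s$ be the steady-state probabilities of resting and shirking. The social welfare is $(V-c)(1-r-s)$, so we call $\varepsilon=r+s$ the *loss*.

Every alternative strategy satisfies
$$\langle g\rangle\ \ge\ r-bs\ \ge\ -b\varepsilon, \tag{1}$$
whether it starts from the stationary distribution or from $Y_0=\emptyset$. The first case is the optimality of the steady-state strategy. The second follows from the first, because a worker can ignore each initially open section until a privately simulated reopening time.

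**Definition 2 (Sustainability).** A steady state is sustainable if its strategy plays $L$ in no state.

The following benchmark is the standard argument of [5][6]. Its proof also applies to the reputation ladders of [1].

**Proposition 1.** Every sustainable steady state has $\varepsilon\ge\rho$.

*Proof*: See Appendix A. ∎

### B. Problem formulation

Let $\varepsilon^*(m)$ be the infimum of the loss over all discount factors, all protocols with $m$ sections, and all their steady states.

**Theorem 1 (Optimal Loss).** As $m\to\infty$,
$$\varepsilon^*(m)=\exp\Big(-(1+o(1))\sqrt{\Lambda m/e}\Big).$$

*Proof*: Combine Theorems 2 and 3 below. ∎

### C. The design of near-optimal protocols

We make each section much slower than the preceding one, both to isolate and to reinstate. Set
$$x=\sqrt{\frac{\Lambda}{em}},\qquad \beta=e^{-x},\qquad \zeta=\frac{\beta^m}{m},\qquad a_k=(1-\beta)\beta^{k-2},$$
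and use the protocol
$$q_k^+=0,\qquad q_k^-=\zeta^k,\qquad \mu_k=\alpha\zeta^k a_k. \tag{2}$$

The intuition is as follows. If the worker always exerts effort in his fastest open section, the sections are nearly independent, and each is open with probability about $x$. All are closed with probability about $e^{-mx}$. Each open section reduces the harm of a complaint by the factor $e^{-x}$, so shirking becomes attractive once $\Lambda/x$ sections are open. A Poisson variable of mean $mx$ is about as likely to reach $emx$ as to equal zero. Resting and shirking are therefore balanced when $emx=\Lambda/x$.

The proof must also cover a worker who hoards sections or times his shirking. It does so with a potential function that constrains every strategy.

**Theorem 2 (Achievability).** For all sufficiently large $m$ and all $\delta\ge1-\zeta^{m+1}$, every steady state of (2) has
$$\varepsilon=O\big(\sqrt m\,e^{-\sqrt{\Lambda m/e}}\big).$$

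*Proof*: See Appendix B. ∎

### D. The limit on all protocols

A general protocol need not have separated time scales, and we do not know its best response. We compare the best response with the *diligent strategy* $D$, which plays $H$ in section $\min S_t$ and rests only when $S_t=\emptyset$. Under $D$, starting from $Y_0=Y$, define
$$R(Y)=\mathbb E_Y\sum_{t\ge1}\delta^t\mathbf 1\{S_t=\emptyset\},\qquad z_i(Y)=\ell_i\big(R(Y\setminus i)-R(Y)\big)\quad(i\in Y).$$
The quantity $z_i$ measures what the worker has at stake in section $i$. Write $z(Y)=z_{\min Y}(Y)$ and $z(\emptyset)=1$.

Under $D$, starting from $\emptyset$, define also
$$\pi_j=\langle Y\cap[j]=\emptyset\rangle,\qquad x_j=\ln(\pi_{j-1}/\pi_j)\ge0,\qquad x(Y)=\sum_{j\in Y}x_j,$$
where $\pi_0=1$. Finally, put $\omega_j=\prod_{i\le j}(1-\mu_i)$ and $\omega=\omega_m$.

The next proposition gives the basic trade-off. A section that reduces the chance of being shut out by some factor also reduces the stake, while it is open, by at least that factor. The optimality of $D$ in statement (2) is the analogue of [13][14].

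**Proposition 2.**

(1) For $i\le j$ in $Y$, we have $0\le z_i(Y)\le z_j(Y)\le\delta$. Moreover, $z(Y)R(\emptyset)\le R(Y)$.

(2) For every strategy and initial distribution, $\langle\text{rest}\rangle=\langle\text{rest}\rangle_D+\langle\Delta\rangle$. Here $\Delta_t\ge0$ equals $1-z(S_t)$ for resting, $z_i(S_t)-z(S_t)$ for $H$ in section $i$, and $(1+\xi_i)z_i(S_t)-z(S_t)$ for $L$ in section $i$.

(3) If $\omega>0$, then $z(Y)\le e^{-x(Y)}$.

*Proof*: See Appendix C. ∎

Shirking is therefore profitable when $x(Y)$ is large. But shirking closes sections, which may make such states rare. The following inequality bounds this feedback.

**Proposition 3.** Let $\omega>0$. Suppose the worker starts from $\emptyset$ and uses section $\min S_t$ whenever $S_t\ne\emptyset$, with arbitrary efforts. Then $\langle Y\cap[j]=\emptyset\rangle\ge\pi_j$. Moreover, every nondecreasing function $w$ from subsets of $\{j+1,\dots,m\}$ to $[0,1]$ satisfies
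$$\langle w(Y\setminus j);\min Y=j\rangle\ \ge\ (e^{x_j}-1)\langle w(Y);Y\cap[j]=\emptyset\rangle-\frac{\xi e^{x_j}}{\omega}\langle L\rangle. \tag{3}$$

*Proof*: See Appendix C. ∎

We apply (3) to one section after another, truncating the test functions at 1 so that the errors only add. The test functions then form an advancing front, in the spirit of Fisher–KPP equations. Its speed gives the same constant $e$ as the construction.

**Theorem 3 (Lower Bound).** For every $\Gamma>\sqrt{\Lambda/e}$ there is an $m_0$ such that, for all $m\ge m_0$ and all $\delta\in(0,1)$, every steady state of every protocol has $\varepsilon\ge e^{-\Gamma\sqrt m}$.

*Proof*: See Appendix D. ∎

## IV. Protocol Design with Identical Sections

An administrator may prefer one rule for all sections. The worker's value then depends only on the number of open sections. Under high effort this number fluctuates on a scale of at most $\sqrt m$, as in many-server queues [16], and this limits efficiency. In return, the best order of loss needs much less patience than Theorem 2 assumes.

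**Theorem 4 (Identical Sections).**

(1) If $(q_i^+,q_i^-,\mu_i)$ does not depend on $i$, then for every $\delta$ every steady state has $\varepsilon=\Omega(m^{-1/2})$.

(2) For $q_i^+=0$, $q_i^-=1$ and $\mu_i=\alpha/m$, every steady state has $\varepsilon=O\big(m^{-1/2}+\sqrt{1-\delta}\big)$.

*Proof*: See Appendix E. ∎

## V. Illustrative Results

Take $p=5$, as in [1], with $c=2$ and $\alpha=0.1$. Then $\rho=1/12$ and $\sqrt{\Lambda/e}=0.956\ldots$. Table 1 evaluates our bounds. Its last two rows are asymptotic in $m$.

Table 1. Least welfare loss with $m$ sections

| Class | Least loss | Sufficient horizon $1/(1-\delta)$ |
|---|---|---|
| Sustainable | at least $1/12$ | (bound holds for all $\delta$) |
| Identical rules | $\Theta(m^{-1/2})$ | $m$ |
| Arbitrary rates | $\exp(-(0.956\ldots+o(1))\sqrt m)$ | $\exp(O(m^{3/2}))$ |

## VI. Conclusion

We determined the optimal exponent of the welfare loss for separate two-level reputations with constant rates. The worker's own choice of section coordinates schemes that never communicate. Unequal rates then reduce the loss from polynomial to root-exponential in the number of sections.

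The patience assumed in Theorem 2 is very large, and we do not claim that it is necessary. Our lower bound does not cover sections with more than two reputation levels, including the multi-level ladders of [1], or sections that penalize absence. These cases remain open.

## Appendix A: Proof of Proposition 1

Let $v(S)$ be the least value of $\mathbb E\sum_{t\ge1}\delta^{t-1}g_t$ given $S_1=S$. Suppose that $H$ in some section is optimal at $S$. Let $v^-$ and $v^+$ be the expectations of $v(S_2)$ after a bad and a good report. Comparison with $L$ in the same section gives $\delta(1-2\alpha)(v^--v^+)\ge b$, that is,
$$\delta\alpha(v^--v^+)\ge\rho. \tag{4}$$
Consider a state that minimizes $v$. If the worker plays $H$ there, then $v_{\min}=\delta v^++\delta\alpha(v^--v^+)\ge\delta v_{\min}+\rho$. If he rests, then $v_{\min}\ge1+\delta v_{\min}$. In both cases $(1-\delta)v_{\min}\ge\rho$. By stationarity, $\varepsilon=r=(1-\delta)\mathbb Ev(S_1)\ge\rho$. ∎

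## Appendix B: Proof of Theorem 2

Here $\ell_k=\alpha\zeta^k$, $\xi_k=\xi$ and $\mu_k=a_k\ell_k$. Take $m$ large enough that $x\le1$, all $a_k\le1$, and $\zeta\le1/2$.

*Step 1: a family of potentials.* Fix $C\ge0$. For $h\in(0,1]$ put
$$C_k=C\big(\beta+(1-\beta)e\big)^k,\qquad d_k(h)=\beta^kh-C_kh^{-1/x},$$
$$y_k(h)=\min\Big\{h,\ \frac{d_{k-1}(h)-d_k(h)}{a_k}\Big\}=\min\big\{h,\ \beta h+(e-1)\beta^{2-k}C_{k-1}h^{-1/x}\big\}.$$
We claim that
$$d_{k-1}(y_k(h))\ge d_k(h). \tag{5}$$
If $y_k(h)=h$, this holds because $d_{k-1}\ge d_k$. Otherwise, $y_k(h)\ge\beta h$ gives $y_k(h)^{-1/x}\le eh^{-1/x}$, and so
$$d_{k-1}(y_k(h))\ge\beta^kh+\big(\beta(e-1)-e\big)C_{k-1}h^{-1/x}=d_k(h).$$

Given an open set $S$, put $h_m=1$. For $k=m,\dots,1$, put $y_k=y_k(h_k)$, and let $h_{k-1}=y_k$ if $k\in S$ and $h_{k-1}=h_k$ otherwise. Then $y_k\in(0,1]$ depends only on the status of the sections above $k$. Also $h_0\le y_k$ for every $k\in S$.

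The difference $d_{k-1}(h_{k-1})-d_k(h_k)$ is at least $0$ for $k\in S$, by (5). It is at least $a_ky_k$ for $k\notin S$, by the definition of $y_k$. Summing over $k$,
$$\sum_{k\notin S}a_ky_k\le d_0(h_0)-d_m(1). \tag{6}$$
When $C=0$ we have $y_k(h)=\beta h$, and (6) is an equality. Define
$$\Phi(S)=\sum_{k\in S}\frac{y_k}{\ell_k}\ \in\ [0,\,2\zeta^{-m}/\alpha].$$

*Step 2: the drift.* Condition on $S_t=S$ and the action. Between $S_t$ and $S_{t+1}$ the sections change status independently, with probabilities $p_k\le\zeta^k$. For a closed section, $p_k=a_k\ell_k$. For the chosen section, $p_k$ is $1-\mu_k$ times its closing probability. For the other open sections, $p_k=0$.

Section $k$ is the highest one to change with probability $p_k\prod_{j>k}(1-p_j)=p_k(1-O(\zeta))$. In that event the terms of $\Phi$ above $k$ are unchanged, term $k$ changes by $\pm y_k/\ell_k$, and the lower terms change by $O(\zeta^{1-k})$ in total. This event therefore contributes $\pm p_ky_k/\ell_k+O(\zeta)$ to the drift. Since $m\zeta=\beta^m$,
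$$\mathbb E[\Phi(S_{t+1})-\Phi(S_t)\mid S_t=S,\text{ action}]=\sum_{k\notin S}a_ky_k-\psi+O(\beta^m). \tag{7}$$
Here $\psi$ is $0$ for resting, $y_i$ for $H$ in section $i$, and $(1+\xi)y_i$ for $L$ in section $i$. The error term is uniform in $C$.

*Step 3: what diligence guarantees.* Take $C=0$ and the strategy $D$. Then $g_t+\psi=h_0$, so by (6) the drift equals $g_t+O(\beta^m)$. Summation by parts gives
$$\langle g\rangle_D\le O(\beta^m)+(1-\delta)\max\Phi=O(\beta^m).$$
By (1), every steady state satisfies
$$r-bs\le O(\beta^m). \tag{8}$$

*Step 4: shirking forces resting.* Put $\hat b=be^{1/\sqrt m}$ and $\hat\rho=\hat b/\xi$, and take $C=\hat b\hat\rho^{1/x}$. Then $d_0(h)=h-\hat b(\hat\rho/h)^{1/x}$ is increasing. Let $\hat g_t$ be the shortfall with $\hat b$ in place of $b$.

Every action satisfies $\hat g_t+\psi\ge d_0(h_0)$. For resting and for $H$, this follows from $\hat g_t+\psi\ge h_0$. For $L$ in section $i$,
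$$\hat g_t+\psi=y_i+\xi(y_i-\hat\rho)\ge y_i-\hat b\,\mathbf 1\{y_i<\hat\rho\}\ge d_0(y_i)\ge d_0(h_0).$$
Next, $\beta+(1-\beta)e=\beta(1+e(e^x-1))\le\beta\exp(ex+ex^2)$. Since $emx=\Lambda/x$,
$$-d_m(1)\le C_m\le\hat b\beta^m\exp\Big(-\frac\Lambda x+\frac1{x\sqrt m}+emx+emx^2\Big)=O(\beta^m).$$
By (6) and (7), the drift is at most $\hat g_t+O(\beta^m)$. Its stationary mean is zero, so
$$r-\hat bs\ge-O(\beta^m). \tag{9}$$
Together, (8) and (9) give $(\hat b-b)s=O(\beta^m)$. Hence $s=O(\sqrt m\,\beta^m)$, and (8) gives the same bound for $r$. Finally, $\beta^m=e^{-\sqrt{\Lambda m/e}}$. ∎

## Appendix C: Proofs of Propositions 2 and 3

*Proposition 2(1).* Under $D$, conditioning on $S_1$ gives
$$R(Y)=\delta\,\mathbb E_YQ(S_1),\qquad\text{where } Q(S)=R(S)+z(S). \tag{10}$$
Use the same reopening coins from $Y$ and from $Y\setminus i$. For $i\in Y$ we obtain
$$z_i(Y)=\delta(1-\mu_i)\,\mathbb E_Y\big[\ell_i\big(Q(S_1\setminus i)-Q(S_1)\big)\big].$$
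Let $i\in S$ and $k=\min S$. Then
$$\ell_i\big(Q(S\setminus i)-Q(S)\big)=\begin{cases}(1-\ell_k)z_k(S)+\ell_k\,z(S\setminus k),& i=k,\\ (1-\ell_k)z_i(S)+\ell_k\,z_i(S\setminus k),& i>k.\end{cases}$$
The second case uses $\ell_i(z_k(S\setminus i)-z_k(S))=\ell_k(z_i(S\setminus k)-z_i(S))$. Both sides of this identity are $\ell_i\ell_k$ times the same second difference of $R$.

Place a marker at $M_0=i$. Let it stay on its section until that section closes, and then move it to $\min Y_t$. Under $D$ only the lowest open section can close. So $M_t$ is the least element of $Y_t$ that is at least $M_{t-1}$, and it is defined until the first time $\tau$ with $Y_\tau=\emptyset$.

The identities above say that $z_i(Y)=\delta(1-\mu_i)\mathbb E\,z_{M_1}(Y_1)$, with $z_{M_1}(Y_1)$ read as 1 if $Y_1=\emptyset$. Iteration gives
$$z_i(Y)=\mathbb E_Y\prod_{t=0}^{\tau-1}\delta(1-\mu_{M_t}), \tag{11}$$
where the product is zero if $\tau=\infty$. Markers started at $i\le j$ remain ordered, so $0\le z_i\le z_j\le\mathbb E\delta^\tau\le\delta$. There is no rest up to time $\tau$, so $R(Y)=\mathbb E[\delta^\tau]R(\emptyset)$. This proves statement (1).

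*Proposition 2(2).* Under any strategy, the expectation of $\mathbf 1\{\text{rest in period }t\}+R(Y_t)$, given $S_t$ and the action, is $Q(S_t)+\Delta_t$. Multiply by $\delta^t$, apply (10), and sum over $t$. The terms in $R(Y_t)$ telescope, which gives the identity. Statement (1) gives $\Delta_t\ge0$.

*Proposition 2(3).* Under $D$, the process $Y_t\cap[j]$ is the diligent process of the website formed by the first $j$ sections. Put
$$N_j(Y)=\mathbb E_Y\sum_{t\ge0}\delta^t\mathbf 1\{Y_t\cap[j]=\emptyset\}.$$
The function $R$ of that smaller website is $\delta\omega_jN_j$. Hence statement (1) gives, for $i\in Y$,
$$0\le\ell_i\big(N_j(Y\setminus i)-N_j(Y)\big)\le\frac1{\delta\omega}. \tag{12}$$
Define
$$u_j=N_{j-1}-e^{x_j}N_j,\qquad f_j(Y)=\mathbf 1\{\min Y=j\}-(e^{x_j}-1)\mathbf 1\{Y\cap[j]=\emptyset\}.$$
Since $\pi_j=(1-\delta)N_j(\emptyset)$, we have
$$u_j(Y)=0\ \text{ if }Y\cap[j]=\emptyset,\qquad u_j(Y)=f_j(Y)+\delta\,\mathbb E_Y u_j(Y_1)\ \text{ under }D. \tag{13}$$
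Let $\tau_j$ be the first time that $Y_t\cap[j]=\emptyset$. By (13), $u_j(\{j\})$ is the expected discounted number of times before $\tau_j$ at which $\min Y_t=j$. Each such time is immediately followed by $\tau_j$ with probability $\omega_{j-1}\ell_j$. Thus $u_j(\{j\})\le1/(\omega_{j-1}\ell_j)$.

Applying (11) to the smaller website, we get
$$\mathbb E_{\{j\}}\big(\delta(1-\mu_j)\big)^{\tau_j}=\delta\omega_j\ell_j\big(N_j(\emptyset)-N_j(\{j\})\big)=\delta\omega_j\ell_je^{-x_j}u_j(\{j\})\le e^{-x_j}.$$
On $\{\tau<\infty\}$, a marker started at $\min Y$ visits every $j\in Y$. It arrives at $j$ at a time when $\min Y_t=j$, and it leaves at the next time that $Y_t\cap[j]=\emptyset$. By the strong Markov property, this visit contributes to (11) a factor with conditional mean at most $e^{-x_j}$. All other factors are at most 1. ∎

*Proposition 3.* Shirking only raises the probability that section $k=\min S_t$ closes, and it does so by at most $\xi\ell_k$. By (12), $N_j$ is nonincreasing in $Y$. Therefore
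$$N_j(Y_t)\le\mathbf 1\{Y_t\cap[j]=\emptyset\}+\delta\,\mathbb E_tN_j(Y_{t+1}),$$
where $\mathbb E_t$ conditions on the first $t$ periods. Discounted summation gives the first claim.

By (12), we also have $\ell_k(u_j(S)-u_j(S\setminus k))\le e^{x_j}/(\delta\omega)$. With (13), this gives
$$u_j(Y_t)-\delta\,\mathbb E_tu_j(Y_{t+1})\le f_j(Y_t)+\frac{\xi e^{x_j}}\omega\,\mathbb P_t(L\text{ in period }t+1). \tag{14}$$
Let $t'$ be the last time up to and including $t$ with $Y_{t'}\cap[j]=\emptyset$, and put $w_t=w(Y_{t'})$. This weight changes only when $u_j$ vanishes, so $w_tu_j(Y_{t+1})=w_{t+1}u_j(Y_{t+1})$. Multiply (14) by $(1-\delta)\delta^tw_t$, take expectations, and sum over $t\ge0$. The left side telescopes to zero, so
$$0\le(1-\delta)\sum_{t\ge0}\delta^t\,\mathbb E[w_tf_j(Y_t)]+\frac{\xi e^{x_j}}\omega\langle L\rangle .$$
A section above $j$ can close only in a period that ends with all of $[j]$ closed. Hence $Y_{t'}\subseteq Y_t\setminus[j]$. So $w_t\le w(Y_t\setminus j)$ when $\min Y_t=j$, while $w_t=w(Y_t)$ when $Y_t\cap[j]=\emptyset$. This proves (3). ∎

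## Appendix D: Proof of Theorem 3

Fix $\Lambda'$ with $\Lambda<\Lambda'<e\Gamma^2$, and put $\rho'=e^{-\Lambda'}<\rho$. Constants in this appendix may also depend on $\Gamma$ and $\Lambda'$. Define nondecreasing functions from $\mathbb R$ to $[0,1]$ by
$$\varphi_0(y)=\mathbf 1\{y\ge\Lambda'\},\qquad \varphi_j(y)=\min\{1,\ \varphi_{j-1}(y)+x_j\varphi_{j-1}(y+x_j)\}. \tag{15}$$

**Lemma 1.** There is a constant $c_0>0$ with the following property for all large $m$. If $n\le m$ and $x_1,\dots,x_n$ are any nonnegative numbers with sum at least $\Gamma\sqrt m$, then $\varphi_n(0)\ge c_0$.

*Proof*: Each step of (15) preserves the order of functions and never decreases its input. Omitting steps can therefore only decrease $\varphi_n$.

Choose $\theta\in(0,1)$ with $\theta^3e\Gamma^2>\Lambda'$. Choose an integer $\nu$ so large that $B=\nu/(\theta e)$ satisfies
$$B\ge\theta(B+1),\qquad \frac{B^\nu}{\nu!}\ge\frac2{1-\theta}.$$
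This is possible because $\nu!\le e\sqrt\nu\,(\nu/e)^\nu$. Choose $\bar x\in(0,1)$ with $\nu^2\bar x/B\le1-\theta$.

Suppose first that the terms exceeding $\bar x$ have sum at least $\Lambda'$. Then at most $\lceil\Lambda'/\bar x\rceil$ of them already have such a sum. Keeping only these steps gives $\varphi_n(0)\ge\bar x^{\lceil\Lambda'/\bar x\rceil}$.

Otherwise, omit the terms exceeding $\bar x$ and the zero terms. Split the others into consecutive blocks with sums $B_l\in[B,B+1]$, omitting a remainder of sum less than $B$. Let block $l$ have $n_l$ terms. Then
$$\sum_lB_l\ge\Gamma\sqrt m-\Lambda'-B,\qquad\sum_ln_l\le m.$$

Draw $\nu$ indices independently from block $l$, choosing $j$ with probability $x_j/B_l$. Some index repeats with probability at most $\nu^2\bar x/(2B)\le(1-\theta)/2$. The sum of the reciprocals of the drawn terms has mean $\nu n_l/B_l$. By Markov's inequality, it exceeds $\nu n_l/(\theta B_l)$ with probability at most $\theta$.

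So with probability at least $(1-\theta)/2$ neither event occurs. In that case the arithmetic–harmonic mean inequality shows that the drawn terms have sum at least
$$\frac{\theta\nu B_l}{n_l}\ \ge\ \frac{\theta^3eB_l^2}{n_l}=:\gamma_l .$$
Summing over subsets $T$ of the block, we conclude that
$$\sum_{|T|=\nu,\ x(T)\ge\gamma_l}\ \prod_{j\in T}x_j\ \ge\ \frac{B_l^\nu}{\nu!}\cdot\frac{1-\theta}2\ \ge\ 1. \tag{16}$$

Put $c_1=e^{-B-1}$, and apply the steps of block $l$ to a function $c_1\mathbf 1\{y\ge a\}$. No truncation occurs, because $c_1\prod_j(1+x_j)\le1$. The result is
$$c_1\sum_T\mathbf 1\{y+x(T)\ge a\}\prod_{j\in T}x_j,$$
which is at least $c_1\mathbf 1\{y\ge a-\gamma_l\}$ by (16). Induction over the blocks gives $\varphi_n(y)\ge c_1\mathbf 1\{y\ge\Lambda'-\sum_l\gamma_l\}$. By the Cauchy–Schwarz inequality,
$$\sum_l\gamma_l\ge\theta^3e\,\frac{(\Gamma\sqrt m-\Lambda'-B)^2}{m}\ge\Lambda'$$
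for large $m$. Hence $\varphi_n(0)\ge c_1$. ∎

Now fix a steady state. We may assume that $\varepsilon$ is smaller than any given positive constant, since otherwise the theorem holds for large $m$.

*Step 1: $\omega$ is bounded below.* Under any strategy, $S_t=\emptyset$ has probability at most $\omega$. A worker who shirks whenever some section is open thus obtains $\langle g\rangle\le\omega-b(1-\omega)$. By (1),
$$\omega\ge\frac{b(1-\varepsilon)}{1+b}=\Omega(1).$$

*Step 2: a deviation.* Let $D'$ select sections as $D$ does, but play $L$ exactly when $z(S_t)\le\rho'$. Proposition 2(2) gives
$$\langle\text{rest}\rangle_{D'}\le\langle\text{rest}\rangle_D+\xi\rho'\langle L\rangle_{D'}.$$
Since $b=\xi\rho$, inequality (1) then gives $\xi(\rho-\rho')\langle L\rangle_{D'}\le\langle\text{rest}\rangle_D+b\varepsilon$. Hence
$$\langle L\rangle_{D'}+\langle\text{rest}\rangle_{D'}=O\big(\langle\text{rest}\rangle_D+\varepsilon\big). \tag{17}$$
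This holds both from the stationary distribution and from $\emptyset$.

*Step 3: $\pi_m=O(\varepsilon)$.* Start from the stationary distribution. Proposition 2(2) gives $\langle\text{rest}\rangle_D\le r\le\varepsilon$, so the left side of (17) is $O(\varepsilon)$. This forces $\delta>\rho'$. Otherwise, by Proposition 2(1), $D'$ would never play $H$ and the left side would equal 1.

Run $D'$. If it does not shirk in period $t$, Proposition 2(1) gives
$$R(Y_t)\ge R(S_t)\ge\rho'R(\emptyset)=\frac{\rho'\delta\omega\pi_m}{1-\delta}.$$
On the other hand, Proposition 2(2), applied from time $t$, gives $\delta^t\,\mathbb ER(Y_t)\le\delta\langle\text{rest}\rangle_{D'}/(1-\delta)$. Thus, uniformly in $t\ge1$,
$$\rho'\omega\pi_m\,\delta^t\,\mathbb P(\text{no }L\text{ in period }t)=O(\varepsilon).$$
Averaging with weights $(1-\delta)\delta^{t-1}$ yields
$$\rho'\omega\pi_m\Big(\frac\delta{1+\delta}-\langle L\rangle_{D'}\Big)\le O(\varepsilon).$$
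The bracket is at least $\rho'/4$ for small $\varepsilon$, so $\pi_m=O(\varepsilon)$.

From now on, all averages refer to $D'$ started from $\emptyset$. From this start, $D$ rests with discounted frequency $\omega\pi_m$. So (17) gives $\langle L\rangle=O(\varepsilon)$. Since $S_t\supseteq Y_{t-1}$, Proposition 2(3) shows that $D'$ shirks whenever $x(Y_{t-1})\ge\Lambda'$. Therefore
$$\langle x(Y)\ge\Lambda'\rangle\le\langle L\rangle=O(\varepsilon). \tag{18}$$

*Step 4: large values of $x_j$.* Let $k\in\{0,\dots,m\}$ be the largest index with $x_1,\dots,x_k<\Lambda'$. We claim that $\pi_k=O(\varepsilon)$. For $k=m$ this is Step 3.

Suppose $k<m$, and write $\pi_j'=\langle Y\cap[j]=\emptyset\rangle$. Since $x_{k+1}\ge\Lambda'$, (18) gives $\pi_k'-\pi_{k+1}'=O(\varepsilon)$. Inequality (3) with $j=k+1$ and $w=1$, divided by $e^{x_{k+1}}$, gives $\pi_{k+1}'\le\rho'\pi_k'+O(\varepsilon)$. Hence $(1-\rho')\pi_k'=O(\varepsilon)$. The claim follows because $\pi_k\le\pi_k'$ by Proposition 3.

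*Step 5: the front.* Recall that $\pi_j=e^{-(x_1+\dots+x_j)}$. If $x_1+\dots+x_k<\Gamma\sqrt m$, then Step 4 gives $\varepsilon=\Omega(e^{-\Gamma\sqrt m})$.

Otherwise, let $n\le k$ be the first index at which the partial sum reaches $\Gamma\sqrt m$. Then $\pi_n\ge e^{-\Gamma\sqrt m-\Lambda'}$. Put
$$G_j=\langle\varphi_j(x(Y));\,Y\cap[j]=\emptyset\rangle .$$
By (18), $G_0=O(\varepsilon)$. For $1\le j\le n$, split the event in $G_{j-1}$ into $\{Y\cap[j]=\emptyset\}$ and $\{\min Y=j\}$. Apply (3) to the second part with $w(T)=\varphi_{j-1}(x(T)+x_j)$. Since $x_j\le e^{x_j}-1$ and $x_j<\Lambda'$,
$$G_{j-1}\ge\big\langle\varphi_{j-1}(x(Y))+x_j\varphi_{j-1}(x(Y)+x_j);\,Y\cap[j]=\emptyset\big\rangle-O(\varepsilon)\ge G_j-O(\varepsilon).$$
Thus $G_n=O(m\varepsilon)$. But Lemma 1 and Proposition 3 give $G_n\ge\varphi_n(0)\pi_n\ge c_0\pi_n$.

In both cases $\varepsilon=\Omega(e^{-\Gamma\sqrt m}/m)$. Applying this bound with a slightly smaller $\Gamma$ proves the theorem. ∎

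## Appendix E: Proof of Theorem 4

*Statement (1).* Drop the section indices, and assume $\varepsilon\le1/4$. We first show that for every $n$,
$$\mathbb P(|S_t|=n\text{ and }H\text{ is played})=O(\varepsilon). \tag{19}$$
By symmetry, the function $v$ of Appendix A takes a single value $a$ on sets of size $n$. Put $X_t=v(S_t)-a$ if $a\ge0$, and $X_t=a-v(S_t)$ otherwise. Let $\mathbb E'$ condition on $S_t$ and the action. The Bellman equation gives
$$\delta\,\mathbb E'X_{t+1}\ge X_t+(1-\delta)|a|-|g_t|.$$
Writing $X^+=\max\{X,0\}$, we deduce that $\delta\,\mathbb E'X_{t+1}^+\ge X_t^+-|g_t|$.

On the event in (19), we have $X_t=g_t=0$ and $\mathbb E'X_{t+1}\ge0$. There, (4) gives the stronger bound
$$\delta\,\mathbb E'X_{t+1}^+\ge\frac\delta2\,\mathbb E'|X_{t+1}|\ge\frac{\delta\alpha}2(v^--v^+)\ge\frac\rho2 .$$
Take stationary expectations and use $\delta<1$. The probability in (19) is then at most $2\,\mathbb E|g_t|/\rho=O(\varepsilon)$, as claimed.

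Next we show that $|S_t|$ is concentrated. Sections close at a positive stationary rate, so $\mu>0$. Give each period an independent uniform variable that decides whether the chosen section closes. Give it also an independent geometric duration for that closure.

Let $K_t$ count the periods before $t$ whose uniform variable is at most $\ell$ and whose duration has not expired when $S_t$ is formed. This is a sum of independent indicators, and its mean increases to $n_0=\ell(1-\mu)/\mu$. Apart from initially closed sections, $K_t$ differs from $m-|S_t|$ only through periods in which $H$ was not played. Each period produces such a mismatch with probability at most $(1+\xi)\ell\varepsilon$. Letting $t\to\infty$, we obtain in the steady state
$$\mathbb E\big|m-|S_t|-n_0\big|\le\sqrt{n_0}+(1+\xi)\varepsilon n_0 .$$
Also $m\ge\mathbb E(m-|S_t|)\ge(1-\varepsilon)n_0$, so $n_0\le2m$.

By Markov's inequality, $|S_t|$ lies with probability at least $1/2$ in a set of $O(\sqrt m+\varepsilon m)$ integers. Summing (19) over this set gives $1/4\le O(\varepsilon\sqrt m+\varepsilon^2m)$. Hence $\varepsilon=\Omega(m^{-1/2})$.

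*Statement (2).* In a steady state, sections close and reopen at equal rates. So
$$\alpha(1-r-s)+(1-\alpha)s\le m\mu=\alpha,$$
which gives $s\le r/\xi$. By (1), it follows that $(1-\rho)r\le r-bs\le\langle\text{rest}\rangle_D$, where $D$ starts from $\emptyset$.

Under $D$, put $n_t=|Y_t|$. Then
$$\mathbb E[n_t-n_{t-1}\mid Y_{t-1}]=\alpha\,\mathbb P(S_t=\emptyset\mid Y_{t-1})-\mu n_{t-1}. \tag{20}$$
The conditional second moment of this increment is at most $2\alpha+\alpha^2\le2$. Since $S_t=\emptyset$ requires $n_{t-1}=0$, we get $\mathbb En_t^2\le(1-2\mu)\mathbb En_{t-1}^2+2$. Therefore $\mathbb En_t^2\le\min\{2t,1/\mu\}$.

Take the discounted average of (20) and use $\langle n_{t-1}\rangle=\delta\langle n_t\rangle$. With Jensen's inequality,
$$\alpha\langle\text{rest}\rangle_D=\mu\langle n_{t-1}\rangle+(1-\delta)\langle n_t\rangle\le\sqrt\mu+\sqrt{2(1-\delta)} .$$
This bounds $r$, and hence $s$, by $O(m^{-1/2}+\sqrt{1-\delta})$. ∎
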